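# How a Looped Transformer Can Learn Exact Tree Evaluation from Final Answers Without Easy Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Training guarantees for multi-step symbolic reasoning usually rely on intermediate labels, on easy examples, or on a model that already knows the elementary operations. We show that on trees all three can be dropped. We study a simplified looped transformer with parent pointers, softmax attention under slot and level masks, and a multilinear feed-forward layer. It is trained for a fixed number $L$ of loops on the final answers of stationary random formulas of arbitrary depth. The objective is a steeply weighted sum of the losses after each loop, plus a small logit penalty.

Suppose the unknown operations *generate*: applied repeatedly to the stationary law, they produce distributions that span the whole space. Then every approximate stationary point has nearly correct routing and operations, for arbitrary full-rank token dictionaries. For fixed arity and $L$, projected SGD finds such a point with a number of samples polynomial in the size and conditioning parameters and independent of depth. For deterministic operations, the trained model, looped longer with rounding, evaluates every formula exactly. Generation is also necessary for this objective to identify the operations. In a Boolean example, every prediction made during training is arbitrarily close to chance, yet the learned evaluator never errs.

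## 1 Introduction

Evaluating a formula takes two skills: finding the operands of each operation, and applying the operation. Anonymous (2026) gave a training theory for the first. In that work the operations are built into the model and every intermediate value is supervised. Convergence from zero also needs equicorrelated tokens and a positivity assumption on the gradient, which is certified only for trees of height two.

A learner that receives only final answers to large problems has none of this help, and known results suggest that it should fail. Long compositions of permutations are hard without easier data (Wang et al., 2025), and outcome-based training on chain traversal stalls when short instances are removed (Ran-Milo et al., 2026). This raises two questions.

**(Q1)** *Can gradient training discover both the routing and the operations from final answers, when every training formula is too deep for the model to solve?*

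**(Q2)** *For which operations does this happen, and is the learned procedure exact on unseen trees?*

Our starting point is the following observation. A model that advances one level per loop sees only the top $t$ levels in $t$ loops. Its best prediction is the conditional law of the answer given those levels. On a tree, this law is computed by the *exact evaluator*, with every unseen subformula replaced by its prior. A model that learns to guess well can therefore be forced to learn the algorithm. Our contributions are as follows.

- *A criterion.* We give a linear-algebraic condition, generation, under which shallow guesses determine the operations. Without it they do not (Proposition 2). For Boolean formulas it says that two gates have different biases. On $q$ symbols, adding $q$ auxiliary gates makes any dictionary generate (Proposition 3).
- *Global optimization of routing and operations together.* For stationary data and generating gates, our masked model and weighted, regularized objective have no bad approximate stationary points (Theorem 1). This holds for any full-rank token geometry, with no assumption on the sign of a gradient. For fixed arity and loop budget, SGD succeeds from any bounded initialization with polynomially many samples (Theorem 2).
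- *Exact generalization from chance-level training.* With deterministic gates and rounding between loops, the trained model computes every intermediate value of every formula (Theorem 3). This can happen while training accuracy stays near chance (Corollary 1). On chains, by contrast, generation forces most instances to be easy (Proposition 4).

### 1.1 Related Works

**Training with intermediate labels.** We take the task, parent pointers, slot masks and multilinear composition rule from Anonymous (2026), and make the rule trainable. Kim & Suzuki (2025) and Huang et al. (2025) learn parity and state tracking from chain-of-thought (CoT) labels. Huang et al. (2026a) remove such labels in stages and, like us, use a level mask.

**Training on final answers.** The positive results of Wang et al. (2025) and Ran-Milo et al. (2026) use easy examples. Huang et al. (2026b) start from a model that knows the atomic skills and find a gradient barrier at long horizons. Barzilai et al. (2026) select among given skills under an assumed advantage for the correct one. Malach & Shalev-Shwartz (2019) learn tree circuits with known wiring, layer by layer, under a local correlation assumption. To our knowledge, no earlier result learns both the routing and the operations of a recursive evaluator from deep instances and final answers alone.

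**Looped models.** Schwarzschild et al. (2021) observed that extra test-time iterations can solve harder problems. For graph connectivity with linear attention, Yang et al. (2026) show that whatever remains unresolved at the training depth biases the learned block and limits extrapolation. In our setting almost everything may remain unresolved, and no such bias arises.

**Borrowed tools.** Multilinear composition layers appear in Socher et al. (2013), and losses at several depths in Lee et al. (2015). Our data are recursive tree processes (Aldous & Bandyopadhyay, 2005). Generation resembles the rank conditions of spectral learning (Bailly et al., 2010), and learning a belief update by regression on earlier beliefs appears in Sun et al. (2016).

**Notations.** Norms are Euclidean or Frobenius. We write $e_y$ for a standard basis vector and $H=\{u\in\mathbb R^q:\sum_yu_y=0\}$.

## 2 Problem Setup and Transformer Architecture

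Fix an alphabet $[q]$ with $q\ge2$, an arity $b$, and a finite set $\mathcal F$ of operation names. Each name $f$ denotes an unknown *gate* from $[q]^b$ to $[q]$. Gates may be noisy, with independent noise at each use. We write $f(p_1,\dots,p_b)$ for the output law on independent inputs with laws $p_h$, extended multilinearly to $\mathbb R^q$.

A *formula* is an ordered tree with symbols at its leaves. Each internal node $n$ has a name $f_n$ and children $c_1(n),\dots,c_b(n)$. Values are computed bottom-up, and the root has depth zero.

### 2.1 Embedding Construction

A *context* is a forest of formulas whose internal nodes are partitioned into *scopes*. Each internal node has an identity $\iota(n)\in[M]$, and identities are distinct within a scope. The token of an internal node $n$ holds its name and the vector $Xe_{\iota(n)}$. Each of its children holds a slot number and the pointer $X'e_{\iota(n)}$.

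**Assumption 1.** *The fixed matrices $X,X'\in\mathbb R^{d\times M}$ have full column rank.*

The two matrices need not be related, so the model must learn which pointer refers to which identity.

### 2.2 Transformer Architecture and Iterative CoT Process

The parameters are $\theta=(W,T,a)$: a key-query matrix $W$ shared by $b$ heads, feed-forward weights $T=(T_f)_{f\in\mathcal F}$, and an output bias $a$ in the probability simplex. Each $T_f$ is a linear map from $(\mathbb R\oplus H)^{\otimes b}$ to $H$. Put
$$Z=X'^\top WX,\qquad \varphi(u_1,\dots,u_b)=(1,u_1)\otimes\cdots\otimes(1,u_b).$$

Head $h$ at node $n$ is masked to the slot-$h$ children of the nodes $n'$ in the scope of $n$. Its softmax weights are
$$s_{n'n}=\frac{\exp Z_{\iota(n')\iota(n)}}{\sum_{n''}\exp Z_{\iota(n'')\iota(n)}}.$$
A leaf with symbol $y$ has the constant state $e_y-a$. Internal nodes start at $z_n^0=0$, and each loop updates all of them:
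$$u_{n,h}^t=\sum_{n'}s_{n'n}\,z^{t-1}_{c_h(n')},\qquad \varphi_n^t=\varphi(u^t_{n,1},\dots,u^t_{n,b}),\qquad z_n^t=T_{f_n}\varphi_n^t. \tag{1}$$
The prediction after $t$ loops is $a+z_n^t$. In every scope, the attention mass on wrong children is at most
$$\eta(W)=\max_i\sum_{j\ne i}e^{Z_{ji}-Z_{ii}}.$$

## 3 Expressive Capacity

Let $\nu$ be a law of full support on $\mathcal F$. A law $\pi$ on $[q]$ is *stationary* if $\sum_f\nu_f\,f(\pi,\dots,\pi)=\pi$. One always exists, by Brouwer's theorem. The learner knows neither $\nu$ nor $\pi$.

**Definition 1 (Training data).** *Fix $L\ge2$, $N\ge2$ and $M\ge Nb^{L-1}$. A training context consists of $N$ formulas whose leaves all have depth greater than $L$.*

1. *The names at depths less than $L$ are i.i.d. from $\nu$. Independently of them, the values at depth $L$ are i.i.d. from a stationary law $\pi$.*
2. *Each of the levels $0,\dots,L-1$ of the forest is one scope. Identities are independent of names and values, and the roots receive a uniformly random injection into $[M]$.*
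3. *The only label is the value $y$ of the first root $o$.*

Condition 1 holds for trees of any shape and depth with i.i.d. names and i.i.d. leaves of law $\pi$. The unlabeled formulas are distractors, and one suffices. Within $L$ loops, no leaf affects the prediction at $o$.

Define the true weights $T^*$ and the *beliefs* $\mu$ by
$$T_f^*\varphi(u_1,\dots,u_b)=f(\pi+u_1,\dots,\pi+u_b)-\pi,$$
$$\mu_n^0=0,\qquad \mu_n^t=T^*_{f_n}\varphi\big(\mu^{t-1}_{c_1(n)},\dots,\mu^{t-1}_{c_b(n)}\big).$$
Define also the increasing subspaces
$$U_0=\{0\},\qquad U_t=\operatorname{span}\{T_f^*\varphi(u_1,\dots,u_b): f\in\mathcal F,\ u_h\in U_{t-1}\}.$$
An omitted node index always refers to $o$.

**Proposition 1 (The best guess is the exact evaluator).** *Under Definition 1, for $t\le L$, the conditional law of $y$ given the identities and the names at depths less than $t$ is $\pi+\mu^t$. The vector $\mu^t$ is centered, and its covariance $\Sigma_t$ has range $U_t$.*

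With $a=\pi$, $T=T^*$ and exact routing, recursion (1) outputs $\pi+\mu^t$. Thus a single set of weights is Bayes-optimal at every training budget.

**Definition 2.** *The gates* generate *if $U_t=H$ for some $t$.*

Once two consecutive subspaces agree, the sequence is constant. So generation is equivalent to $U_{q-1}=H$.

**Proposition 2 (Generation is necessary).** *Suppose the gates do not generate.*

1. *There is $D\ne0$ such that, for all $L,W,a$ and all real $x$, the weights $T^*+xD$ make the same training predictions as $T^*$.*
2. *Suppose also that some gate has only positive transition probabilities. Then, on complete trees with i.i.d. names and leaves of law $\pi$, a different dictionary gives the same joint law of the label and all names. No learner that ignores the leaves can distinguish the two.*

**Proposition 3 (When two loops suffice).**

1. *For $q=2$, the gates generate if and only if the laws $f(\pi,\dots,\pi)$ are not all equal. In that case $U_1=H$.*
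2. *Take any deterministic dictionary with a nonconstant gate $f_0$. For each $y\in[q]$, add the gate $g_y$ that outputs $y$ when all inputs agree and equals $f_0$ otherwise. Then $U_1=H$ for every $\nu$ of full support on the enlarged dictionary and every stationary $\pi$.*

The proofs are in Appendix A.

## 4 Training Dynamics and Convergence Analysis

### 4.1 Training Process

After each loop, the prediction is compared with the same final answer. For $0<\lambda<1$, let
$$\mathcal L(\theta)=\sum_{t=0}^{L}\frac{\omega_t}{2}\,\mathbb E\|a+z^t-e_y\|^2+\frac{\lambda\omega_2}{2}\|Z\|^2,\qquad \omega_t=\lambda^{-2^{L+2-t}}. \tag{2}$$
Thus $\omega_t=\omega_{t+1}^2$ and $\omega_{L+1}=\lambda^{-2}$. The weights give priority to short computations. The data and the objective stay fixed throughout training.

Let $\Theta$ be the convex set on which $a$ lies in the simplex, every $\|T_f\|\le3(2q)^{b/2}$, and $W$ is unrestricted. We run projected SGD on all parameters jointly:
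$$\theta^+=\operatorname{Proj}_\Theta\big(\theta-g/(2\Lambda)\big). \tag{3}$$
Here $g$ is the gradient of (2) on a fresh minibatch. We stop and return $\theta^+$ as soon as $\|\theta^+-\theta\|\le1/(4\Lambda)$.

### 4.2 Theoretical Results

**Assumption 2.** *We have $U_{L-1}=H$, and some gate depends on its inputs.*

Let $\sigma$ be the minimum of the probabilities $\nu_f$, the nonzero eigenvalues of $\Sigma_1,\dots,\Sigma_{L-1}$, and $\mathbb E\|\mu^2-\mu^1\|^2$. Appendix A shows that $\sigma>0$. Let $Q$ be an upper bound on $q$, $M$, $1/\sigma$, and the singular values of $X,X'$ and their reciprocals. Put
$$\operatorname{err}(\theta)=\|a-\pi\|+\|T-T^*\|+\eta(W).$$
Call $\theta\in\Theta$ *approximately stationary* if
$$\langle\nabla\mathcal L(\theta),\theta'-\theta\rangle\ge-\|\theta'-\theta\|\qquad\text{for all }\theta'\in\Theta.$$

**Theorem 1 (Every stationary point is the evaluator).** *Under Definition 1 and Assumptions 1 and 2, there is $c=c(b,L)$ with the following property. If $\lambda\le Q^{-c}$, then every approximately stationary point of (2) satisfies*
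$$\operatorname{err}(\theta)\le Q^c\,\lambda^{1/2^{L+1}}.$$

The proof is in Appendix B. The main difficulty is that attention and feed-forward weights compensate for each other. When attention is diffuse, the best tensors are inflated, so sharpening attention alone need not reduce the loss. We sharpen attention and shrink each homogeneous part of $T$ at a matched rate. This leaves the correlation with the label unchanged and strictly reduces the variance.

**Theorem 2 (Convergence from any bounded initialization).** *Under Definition 1 and Assumptions 1 and 2, let $\delta,\zeta\in(0,1)$, and start at any point of $\Theta$ with $\|W\|\le Q$. One can choose $\lambda$, $\Lambda$ and the batch size from $(b,L,Q,\delta,\zeta)$ alone so that, with probability at least $1-\zeta$, algorithm (3) uses at most $(Q/\delta)^{c(b,L)}/\zeta$ contexts and returns $\theta$ with $\operatorname{err}(\theta)\le\delta$.*

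The proof is in Appendix C. Neither the depth nor the size of the training formulas enters the bound. For the dictionaries of Proposition 3(2), $L=2$, and at fixed arity $1/\sigma$ is polynomial in $q$ and $1/\min_f\nu_f$.

**Remark 1.** Exact stationarity of the data can be relaxed. Changing the joint law of the label and the top $L$ levels by $1/\omega_0$ in total variation changes $\nabla\mathcal L$ by at most $Q^{c(b,L)}$. The proof of Theorem 1 tolerates this slack.

## 5 Generalization Analysis

At test time we add greedy decoding. After each loop, every internal state $z_n$ is replaced by $e_{\hat y}-a$, where $\hat y$ is the largest coordinate of $a+z_n$. The model then writes a discrete CoT, although it has never seen one.

**Theorem 3 (Exact evaluation of every formula).** *Suppose the gates are deterministic. There is $c=c(b)$ such that every $\theta\in\Theta$ with $\operatorname{err}(\theta)\le q^{-c}$ has the following property. In every context, after $t$ decoded loops, every node of height at most $t$ holds its true value.*

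Shapes, names, leaves and scopes may be adversarial, provided identities are distinct within each scope. In particular, a tree with at most $M$ internal nodes needs no level mask at test time. The tolerance is independent of depth because of the rounding.

**Corollary 1 (Exact learning at chance-level accuracy).** *Let $0<\varepsilon\le2/3$. Give AND and OR probability $\varepsilon/2$ each, and split the remaining probability equally among $m$ names that each denote XOR or XNOR. Train as above with $L=2$ on complete binary trees of any depth $K\ge3$, with i.i.d. names and fair leaves.*

1. *Every predictor that ignores the leaves has accuracy at most $\frac12+\sqrt{\varepsilon/8}$. This includes every prediction in the training loss, at every parameter value.*
2. *Under Assumption 1, with probability at least $1-\zeta$, SGD returns a model that evaluates all formulas over these gates exactly under greedy decoding. The number of samples is polynomial in $m$, $1/\varepsilon$, $1/\zeta$, $M$ and the singular-value bounds, and is independent of $K$.*

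At $\varepsilon=0$ generation fails, and the task becomes parity learning. For $2^K>2m^2$, every statistical-query learner then needs $2^{\Omega(m)}$ queries or tolerance $2^{-\Omega(m)}$, even if it reads the leaves (Appendix D).

**The role of branching.** In Corollary 1 the top levels reveal the algorithm while saying almost nothing about the answer. Generating deterministic gates cannot behave this way on a chain.

**Proposition 4 (Generating chains are easy).** *If $b=1$ and the gates are deterministic and generate, then some composition of gates is constant. Hence the top $t$ names of an i.i.d. chain determine its answer, except with probability exponentially small in $t$.*

The proofs are in Appendices C and D.

## 6 Conclusion and Limitations

In this model, final answers to unsolved problems suffice to learn an exact recursive evaluator, and generation is the condition that decides whether the objective identifies the gates.

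The analysis has several limits.

- Pointers and masks are supplied, and the token embeddings are fixed and linearly independent. Locating operands without pointers is a separate difficulty (Guilhot et al., 2026).
- Multilinearity is what carries information from soft beliefs to discrete inputs. We make no claim for a general MLP.
- The loss weights are very unequal, and the polynomial degree in our bounds grows at least exponentially with $L$. Equal weights are not covered.
- Our model and objective differ from those of Anonymous (2026), so we do not decide their drive-floor condition.

## References

D. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. *Ann. Appl. Probab.*, 2005.

Anonymous. How transformers learn compositional reasoning on trees: A theory. Submitted to ICLR 2027, 2026.

R. Bailly, A. Habrard, and F. Denis. A spectral approach for probabilistic grammatical inference on trees. *ALT*, 2010.

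D. Barzilai, Y. Wolf, and R. Basri. When is compositional reasoning learnable from verifiable rewards? arXiv:2602.07992, 2026.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

J. Friedman. On the road coloring problem. *Proc. AMS*, 1990.

S. Ghadimi, G. Lan, and H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Math. Program.*, 2016.

Q. Guilhot, H. Blayney, and X. Dong. Depth is not enough: Compositional generalization in looped transformers. arXiv:2612.12889, 2026.

Yixiao Huang et al. Transformers provably learn to internalize chain-of-thought. arXiv:2605.28600, 2026a.

Yu Huang et al. Transformers provably learn chain-of-thought reasoning with length generalization. *NeurIPS*, 2025.

Yu Huang et al. On the emergence of implicit curriculum in RLVR learning dynamics. arXiv:2602.14872, 2026b.

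J. Kim and T. Suzuki. Transformers provably solve parity efficiently with chain of thought. *ICLR*, 2025.

C.-Y. Lee et al. Deeply-supervised nets. *AISTATS*, 2015.

E. Malach and S. Shalev-Shwartz. Learning Boolean circuits with neural networks. arXiv:1910.11923, 2019.

Y. Ran-Milo, Y. Alexander, S. Mendel, and N. Cohen. Outcome-based RL provably leads transformers to reason, but only with the right data. arXiv:2601.15158, 2026.

A. Schwarzschild et al. Can you learn an algorithm? Generalizing from easy to hard problems with recurrent networks. *NeurIPS*, 2021.

R. Socher et al. Recursive deep models for semantic compositionality over a sentiment treebank. *EMNLP*, 2013.

W. Sun, A. Venkatraman, B. Boots, and J. A. Bagnell. Learning to filter with predictive state inference machines. *ICML*, 2016.

Z. Wang et al. Learning compositional functions with transformers from easy-to-hard data. arXiv:2505.23683, 2025.

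H. Yang, J. Huang, Z. Wang, and B. Mirzasoleiman. Learning to extrapolate in depth with looped transformers. arXiv:2610.14456, 2026.

## A Proofs of Propositions 1 to 3

Let $P_t$ and $\Pi_t$ be the orthogonal projections onto $U_t$ and $(\mathbb R\oplus U_t)^{\otimes b}$, with $\Pi_{-1}=0$. They act on each component of a tuple $T=(T_f)$. The vectors $\varphi(u_1,\dots,u_b)$ with $u_h\in U_t$ span the range of $\Pi_t$.

Let $K_f$ be the $q\times q^b$ transition matrix of $f$, and let $J(x,u)=x\pi+u$. Then $T_f^*=(K_f-\pi\mathbf 1^\top)J^{\otimes b}$. The columns of the first factor have norm at most $\sqrt2$, and $J$ has operator norm at most $\sqrt2$. Hence
$$\|T_f^*\|\le\sqrt2\,(2q)^{b/2}\le3(2q)^{b/2}-1. \tag{4}$$

**Proof of Proposition 1.** Apply stationarity upward from depth $L$. The values at depth $t$ are then i.i.d. from $\pi$ and independent of the names above them. Given those names, distinct children of a node have independent values. The law at the node is therefore the multilinear extension of its gate applied to their laws. This gives $\pi+\mu^t$, and averaging gives $\mathbb E\mu^t=0$.

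Put $\psi^t=\varphi(\mu^{t-1}_{c_1(o)},\dots,\mu^{t-1}_{c_b(o)})$. By independence,
$$\mathbb E\,\psi^t\psi^{t\top}=(1\oplus\Sigma_{t-1})^{\otimes b},\qquad \Sigma_t=\sum_f\nu_f\,T_f^*(1\oplus\Sigma_{t-1})^{\otimes b}T_f^{*\top}. \tag{5}$$
Induction shows that $\Sigma_t$ has range $U_t$. ∎

On complete trees of depth $K$ with i.i.d. names and leaves of law $\pi$, the same argument applies to every $t\le K$.

**Positivity of $\sigma$.** Suppose $\mu^2=\mu^1$ almost surely. By (5), $T^*(\Pi_1-\Pi_0)=0$, so $U_2=U_1$. Generation then gives $U_1=H$ and $\Pi_1=I$. Thus no gate depends on its inputs, contrary to Assumption 2.

**Proof of Proposition 2.** Let $U=U_{q-1}\ne H$, and choose $D\ne0$ with $D\Pi_{q-1}=0$. Attention forms convex combinations. By induction on the loops, all states that affect a training prediction under $T^*+xD$ lie in $U$, and $D$ annihilates their feature vectors. This proves (1).

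For (2), choose a nonzero $g\in H$ orthogonal to $U$. Add $x\langle g,e_{y_1}-\pi\rangle(e_1-e_2)$ to the output law of the positive gate on input $(y_1,\dots,y_b)$. For small $x\ne0$ this defines a different valid gate. Its multilinear extension at $(\pi+u_1,\dots,\pi+u_b)$ changes by $x\langle g,u_1\rangle(e_1-e_2)$, which vanishes for $u_1\in U$. So $\pi$ remains stationary and all beliefs are unchanged. ∎

**Proof of Proposition 3.** For $q=2$ the space $H$ is a line, so generation means $U_1\ne\{0\}$. The laws $f(\pi,\dots,\pi)$ average to $\pi$, which proves (1).

For (2), put $\rho=\sum_x\pi(x)^b\ge q^{1-b}$ and $\nu_*=\min_f\nu_f$. The law $g_y(\pi,\dots,\pi)$ equals $\rho e_y$ plus a vector independent of $y$. So for each unit $u\in H$ there is a real $x$ with
$$u^\top\Sigma_1u\ge\nu_*\sum_y(\rho u_y+x)^2\ge\nu_*\rho^2.$$
Hence $U_1=H$. ∎

**Constants and growth rates.** In case (2), two outputs of $f_0$ are at distance $\sqrt2$, and their feature vectors have norm at most $3^{b/2}$. Thus $\|T^*(I-\Pi_0)\|^2\ge3^{-b}/2$, and (5) gives $\sigma\ge\nu_*^{b+1}q^{-2b^2}3^{-b}/2$.

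## B Proof of Theorem 1

Write $A\lesssim B$ or $A=O(B)$ when $|A|\le Q^cB$ for some $c=c(b,L)$. A quantity is *small* if it is at most $Q^{-c}$ for a sufficiently large such $c$. We take $\lambda$ small.

We consider only states $z_n^t$ with $\operatorname{depth}(n)+t\le L$. These involve no leaf, so they do not depend on $a$. They are polynomials of bounded degree in $T$ and the softmax weights. Therefore, for $\|T\|=O(1)$ and uniformly in $Z$, these states and their first two derivatives in $(T,Z)$ are $O(1)$.

Fix an approximately stationary $\theta$. A direction $D$ is *feasible* if $T+xD$ satisfies the norm constraints for some $x>0$. We abbreviate $D_{f_o}\varphi^t_o$ to $D\varphi^t$.

### B.1 The bias

By Proposition 1, the $t$-th expectation in (2) equals $\mathbb E\|z^t-\mu^t+a-\pi\|^2$ plus a constant. Testing the direction $\pi-a$ gives $\omega_0\|a-\pi\|^2\lesssim\omega_1\|a-\pi\|$. Hence
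$$\|a-\pi\|\lesssim1/\omega_1. \tag{6}$$
Replacing $a$ by $\pi$ therefore changes the gradient in $(T,Z)$ by $O(1)$. Also, the map $W\mapsto Z$ has a right inverse of norm $O(1)$. So the function
$$F=\sum_{t=1}^L\omega_tF_t+\frac{\lambda\omega_2}{2}\|Z\|^2,\qquad F_t=\tfrac12\mathbb E\|z^t-\mu^t\|^2,$$
satisfies
$$\|\nabla_ZF\|\lesssim1,\qquad \partial_DF\ge-O(\|D\|)\quad\text{for feasible }D. \tag{7}$$

### B.2 Separating the loops

We track two errors, with $\Delta_0=\ell_0=0$:
$$\Delta_t=\|(T-T^*)\Pi_{t-1}\|,\qquad \ell_t=\max_{1\le\tau\le t}\|(I-P_\tau)T\Pi_{\tau-1}\|.$$
The first is the gate error on inputs reachable at loop $t$. The second measures how far the outputs leave the subspaces $U_\tau$.

**Lemma 1.** *Let $1\le t\le L$, and suppose $\ell_{\tau-1}\lesssim1/\omega_\tau$ for $1\le\tau\le t$. Then every feasible $D$ with $D\Pi_{t-2}=0$ satisfies*
$$\mathbb E\langle z^t-\mu^t,D\varphi^t\rangle\ge-O(\|D\|/\omega_{t+1}). \tag{8}$$

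*Proof.* We first claim that, for any attention weights,
$$\|(I-\Pi_{\tau-1})\varphi_n^\tau\|\lesssim\ell_{\tau-1},\qquad \|(I-P_\tau)z_n^\tau\|\lesssim\ell_\tau. \tag{9}$$
The second bound at $\tau-1$ passes to convex combinations, which gives the first at $\tau$. Applying $(I-P_\tau)T$ then gives the second at $\tau$. The induction starts from $z^0=0$.

Let a dot denote the derivative along $D$. By (1),
$$\dot z_n^\tau=D_{f_n}\varphi_n^\tau+O\big(\max_{n'}\|\dot z_{n'}^{\tau-1}\|\big).$$
For $\tau<t$ we have $D\Pi_{\tau-1}=0$, so (9) gives $\dot z_n^\tau=O(\ell_{\tau-1}\|D\|)$. It follows that $\dot z^t=D\varphi^t+O(\ell_{t-1}\|D\|)$.

Since $\omega_\tau\ell_{\tau-1}\lesssim1$ for $\tau\le t$, these error terms contribute $O(\|D\|)$ to $\partial_DF$. Later loops contribute $O(\omega_{t+1}\|D\|)$. Divide (7) by $\omega_t=\omega_{t+1}^2$. ∎

### B.3 Recovering the gates

**Lemma 2.** *Assume the hypothesis of Lemma 1. Put $\kappa=0$ if $t=1$, and $\kappa=\Delta_{t-1}+\eta$ otherwise. If $\kappa$ is small, then*
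$$\ell_t\lesssim1/\omega_{t+1},\qquad \Delta_t^2\lesssim\kappa+1/\omega_{t+1}.$$

*Proof.* Each attention output is within $O(\eta)$ of the state of the correct child, and $\mu_n^{\tau-1}\in U_{\tau-1}$. Induction therefore gives $z_n^\tau-\mu_n^\tau=O(\Delta_\tau+\eta)$. Hence $\varphi^t=\psi^t+O(\kappa)$, with equality when $t=1$. By (5), every $D$ satisfies
$$\mathbb E\|D\psi^t\|^2\ge\sigma^{b+1}\|D\Pi_{t-1}\|^2. \tag{10}$$

First take $D=-(I-P_t)T(\Pi_{t-1}-\Pi_{t-2})$. It deletes an orthogonal component of each $T_f$, so it is feasible. Since $U_{t-1}\subseteq U_t$, we have $\|(I-P_t)T\Pi_{t-2}\|\le\ell_{t-1}$. Together with (9) and $\mu^t\in U_t$, this gives
$$(I-P_t)(z^t-\mu^t)=-D\varphi^t+O(\ell_{t-1}).$$
As $P_tD=0$, (8) yields $\mathbb E\|D\varphi^t\|^2\lesssim\|D\|/\omega_{t+1}$. By (10) and the smallness of $\kappa$, we also have $\|D\|^2\lesssim\mathbb E\|D\varphi^t\|^2$. Thus $\ell_t\le\ell_{t-1}+\|D\|\lesssim1/\omega_{t+1}$.

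Next take $D=(T^*-T)(I-\Pi_{t-2})$. Then $\|T+D-T^*\|=\Delta_{t-1}\le1$, so $D$ is feasible by (4). Moreover $z^t-\mu^t=-D\psi^t+O(\kappa)$. Now (8) and (10) give $\|D\Pi_{t-1}\|^2\lesssim\kappa+1/\omega_{t+1}$. Finally, $\Delta_t^2=\Delta_{t-1}^2+\|D\Pi_{t-1}\|^2$. ∎

### B.4 Recovering the routing

**Lemma 3.** *Let $0<p\le1$, $r\ge0$, $v=p^2+r$ and $\xi\in[0,1]$. For every integer $k\ge1$,*
$$v^{k-1}\big[p(p-v)-(1-\xi)v\big]\le\xi^kp^k(\xi-p)-p^{2k-1}r.$$

*Proof.* The bracket equals
$$Y=p^2-(p+1-\xi)v=p^2(\xi-p)-(p+1-\xi)r\le p^2(\xi-p)-pr.$$
If $Y\le0$, then $v\ge p^2$ gives $v^{k-1}Y\le p^{2k}(\xi-p)-p^{2k-1}r$. The claim follows because $(\xi^k-p^k)(\xi-p)\ge0$.

If $Y>0$, then $\xi>p$ and $v<p^2/(p+1-\xi)\le p\xi$. Using $p^2\le v\le p\xi$, we get
$$v^{k-1}Y\le\xi^{k-1}p^{k+1}(\xi-p)-p^{2k-1}r.$$
The claim follows because $p<\xi$. ∎

**Lemma 4.** *If $\ell_1\lesssim1/\omega_2$ and $\Delta_1\lesssim\lambda^2$, then $\eta\lesssim\lambda^{1/4}$.*

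*Proof.* **Step 1: an exact formula.** Let $G$ be $F_2$ with the constant block $T\Pi_0$ replaced by $T^*\Pi_0$. This replacement changes derivatives by $O(\lambda^2)$. The term $F_1$ does not depend on $Z$, and $\omega_3/\omega_2\le\lambda^2$. Hence (7), and Lemma 1 with $t=2$, give
$$\|\nabla_ZG+\lambda Z\|\lesssim\lambda^2,\qquad \partial_DG\ge-O(\lambda^2\|D\|) \tag{11}$$
for all feasible $D$ with $D\Pi_0=0$.

Let $s$ be the attention vector of $o$ over the $N$ roots. Let $p$ be its correct entry, $v=\|s\|^2$ and $r=v-p^2$. Decompose $(\mathbb R\oplus H)^{\otimes b}$ orthogonally as $\bigoplus_{S\subseteq[b]}H^{\otimes S}$, with corresponding blocks $T_S$. Below, sums run over nonempty $S$, and $k=|S|$.

In $G$, the children of the roots hold the vectors $\mu^1_n$. These are i.i.d. and centered, with covariance $\Sigma_1$, and they are independent of $s$ and $f_o$. Given $s$, each head therefore outputs a centered vector with covariance $v\Sigma_1$. Its cross-covariance with the correct child's belief is $p\Sigma_1$. Different slots are independent, so cross terms between different sets $S$ vanish. Thus
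$$G=\frac12\sum_S\big(\alpha_S\,\mathbb Ev^k-2\beta_S\,\mathbb Ep^k+w_S\big). \tag{12}$$
Here $\alpha_S=[T,T]_S$, $\beta_S=[T,T^*]_S$ and $w_S=[T^*,T^*]_S$ for the positive semidefinite form
$$[A,B]_S=\sum_f\nu_f\operatorname{tr}\big(A_{f,S}\,\Sigma_1^{\otimes S}B_{f,S}^\top\big).$$
Note that $\sum_Sw_S=\mathbb E\|\mu^2-\mu^1\|^2\ge\sigma$.

**Step 2: the correct child is never ignored.** Shrinking the block $T_S$ is feasible, so (11) gives
$$\beta_S\,\mathbb Ep^k\ge\alpha_S\,\mathbb Ev^k-O(\lambda^2)\ge-O(\lambda^2). \tag{13}$$
Adding a constant to a column of $Z$ leaves $G$ unchanged. By (11), every column sum of $Z$ is therefore $O(\lambda)$.

For $j\ne i$, let $E_{ji}$ be the event that $o$ has identity $i$ and another root has identity $j$. On this event, let $s_j$ be the weight of that root. Then
$$\frac{\partial G}{\partial Z_{ji}}=\sum_Sk\,\mathbb E\Big[\mathbf 1_{E_{ji}}\,s_j\big(\alpha_Sv^{k-1}(s_j-v)+\beta_Sp^k\big)\Big].$$
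Suppose $Z_{ji}$ is a largest entry of column $i$. Then $s_j\ge v$ on $E_{ji}$, so the $\alpha_S$ terms are nonnegative. The $\beta_S$ term is at least $k\min(0,\beta_S\mathbb Ep^k)$. By (13) and (11), $Z_{ji}\le O(\lambda)$. The bound on the column sum then makes the whole column $O(\lambda)$.

So each column either has its maximum on the diagonal or is nearly zero. In both cases, for every assignment of identities,
$$p\ge1/(2N). \tag{14}$$

**Step 3: the model uses its operands.** The direction $(T^*-T)(I-\Pi_0)$ is feasible by (4). By (11) and (12),
$$\sum_S\big[(\beta_S-\alpha_S)\mathbb Ev^k-(w_S-\beta_S)\mathbb Ep^k\big]\ge-O(\lambda^2).$$
With (14), this gives $\sigma(2N)^{-b}\le2\sum_S|\beta_S|+O(\lambda^2)$. Since $\beta_S^2\le\alpha_Sw_S$, we conclude that
$$1\lesssim\max_S\alpha_S. \tag{15}$$

**Step 4: the penalty is weak.** If a logit is $x$ below the largest one, its softmax weight is at most $e^{-x}$. The derivative of $s$ along the direction $Z$ therefore has $\ell_1$ norm at most $2N\sup_{x\ge0}xe^{-x}\le N$. Hence $\langle\nabla_ZG,Z\rangle=O(1)$. Pairing (11) with $Z$ gives $\lambda\|Z\|^2\lesssim1+\lambda^2\|Z\|$, so
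$$\lambda\|Z\|\lesssim\sqrt\lambda. \tag{16}$$

**Step 5: sharpen and shrink.** Put $\xi_k=\mathbb Ep^{k+1}/\mathbb Ep^k\in[0,1]$. Move $Z$ in the direction $I_M$, and simultaneously move each $T_S$ in the direction $-k(1-\xi_k)T_S$. This is feasible. By (11) and (16), the derivative satisfies $\dot G\ge-O(\sqrt\lambda)$.

Along this direction, $\dot p=p(1-p)$ and $\dot v=2p(p-v)$. The derivative of $\mathbb Ep^k$ is $k(1-\xi_k)\mathbb Ep^k$, so every product $\beta_S\mathbb Ep^k$ has derivative zero. What remains is
$$\dot G=\sum_Sk\alpha_S\,\mathbb E\Big[v^{k-1}\big(p(p-v)-(1-\xi_k)v\big)\Big]\le-\sum_Sk\alpha_S\,\mathbb E\big[p^{2k-1}r\big].$$
The inequality follows from Lemma 3 and $\mathbb E[p^k(\xi_k-p)]=0$. By (14) and (15), $\mathbb Er\lesssim\sqrt\lambda$.

Each event $E_{ji}$ has probability at least $M^{-2}$, and on it $r\ge s_j^2=p^2e^{2(Z_{ji}-Z_{ii})}$. Using (14) again, $e^{Z_{ji}-Z_{ii}}\lesssim\lambda^{1/4}$. Summing over $j$ proves the lemma. ∎

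### B.5 Completing the proof

Lemma 2 with $t=1$ gives $\ell_1\lesssim1/\omega_2$ and $\Delta_1\lesssim\omega_2^{-1/2}\le\lambda^2$. Lemma 4 then gives $\eta\lesssim\lambda^{1/4}$.

Now apply Lemma 2 for $t=2,\dots,L$. Each application supplies the hypotheses of the next, and yields $\Delta_t\lesssim\lambda^{1/2^{t+1}}$. By Assumption 2, $\Pi_{L-1}=I$, so $\Delta_L=\|T-T^*\|$. Together with (6), this proves Theorem 1. ∎

## C Proofs of Theorems 2 and 3

**Proof of Theorem 2.** We use the standard descent argument for projected SGD (Ghadimi et al., 2016). Choose $\lambda=(\delta/Q)^{c_1}$ so that Theorem 1 applies and gives error at most $\delta$. By the bounds at the start of Appendix B, we can choose $\Lambda=Q^{c_2}\omega_0$ to bound the Hessian of $\mathcal L$ on $\Theta$, every single-sample gradient of the data terms, and the initial loss.

Put $n=\lceil32\Lambda^2\rceil+1$, and use batches of size $\lceil16n\Lambda^2/\zeta\rceil$. By Chebyshev's inequality and a union bound, with probability at least $1-\zeta$ we have $\|g-\nabla\mathcal L(\theta)\|\le1/4$ at each of the first $n$ steps. Assume this event.

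Write $h=\theta^+-\theta$. The projection satisfies
$$\langle g+2\Lambda h,\theta'-\theta^+\rangle\ge0\qquad(\theta'\in\Theta). \tag{17}$$
Taking $\theta'=\theta$ and using smoothness gives
$$\mathcal L(\theta^+)-\mathcal L(\theta)\le\tfrac14\|h\|-\tfrac32\Lambda\|h\|^2\le\frac1{32\Lambda}-\Lambda\|h\|^2.$$
Every step that does not trigger the stopping rule lowers $\mathcal L$ by at least $1/(32\Lambda)$. Since $\mathcal L\ge0$, the algorithm stops within $n$ steps.

At the last step, $\|\nabla\mathcal L(\theta^+)-g-2\Lambda h\|\le\frac14+3\Lambda\|h\|\le1$. By (17), $\theta^+$ is approximately stationary, and Theorem 1 applies. The number of samples is at most an absolute constant times $\Lambda^6/\zeta$. ∎

**Proof of Theorem 3.** All decoded states and attention outputs have norm at most $\sqrt2$. On such inputs, $T_f\varphi(u_1,\dots,u_b)$ is Lipschitz in $T_f$ and in each $u_h$, with constant at most $q^{c'(b)}$.

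We induct on $t$, the claim being immediate for leaves. Let $n$ be an internal node of height at most $t$. Its children hold their true values $y_1,\dots,y_b$ after loop $t-1$, so
$$\|u_{n,h}^t-(e_{y_h}-\pi)\|\le\|a-\pi\|+2\sqrt2\,\eta.$$
Therefore $a+z_n^t$ is within $q^{c''(b)}\operatorname{err}(\theta)$ of
$$\pi+T^*_{f_n}\varphi(e_{y_1}-\pi,\dots,e_{y_b}-\pi)=e_{f_n(y_1,\dots,y_b)}.$$
For $c$ large enough this distance is below $1/2$, and decoding returns the true value. ∎

## D Chance-Level Training and the Role of Branching

**Proof of Corollary 1.** Code the values by $\pm1$. Then AND and OR are $(x+x'\pm(xx'-1))/2$, and the other gates are $\pm xx'$. The uniform law is stationary.

Let $\chi_t$ be the second moment of the conditional mean of the answer given the top $t$ levels. Independence of the two children gives
$$\chi_0=0,\qquad \chi_{t+1}=\frac\varepsilon4(1+\chi_t)^2+(1-\varepsilon)\chi_t^2.$$
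If $\chi_t\le\varepsilon/2$, then $\chi_{t+1}\le\frac\varepsilon4(1+2\varepsilon-\frac34\varepsilon^2)\le\varepsilon/2$, because $\varepsilon\le2/3$. Hence $\chi_K\le\varepsilon/2$. By Cauchy–Schwarz, the best accuracy without the leaves is at most $(1+\sqrt{\chi_K})/2$. This proves (1).

The nonzero eigenvalue of $\Sigma_1$ is $\chi_1/2=\varepsilon/8$, and $\mathbb E\|\mu^2-\mu^1\|^2=(\chi_2-\chi_1)/2\ge\varepsilon^2/16$. So Assumption 2 holds with $L=2$, and $\sigma\ge\min\{\varepsilon^2/16,1/(3m)\}$. Theorems 2 and 3 give (2). ∎

**Hardness at $\varepsilon=0$.** Fix the meaning of the first name, leaving $R=2^{m-1}$ dictionaries with a common input distribution. If two of them differ on $j$ names, their outputs have correlation $(1-2j/m)^{2^K-1}$, where $1\le j\le m-1$. For $2^K>2m^2$, its absolute value is at most $e^{-4m}\le R^{-3}$.

Blum et al. (1994) prove the following. If a class contains $R\ge16$ functions with pairwise correlations at most $R^{-3}$ in absolute value, then reaching error below $1/2-R^{-3}$ with statistical queries of tolerance at least $R^{-1/3}$ takes at least $R^{1/3}/2$ queries. This gives the claim in Section 5.

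**Proof of Proposition 4.** We use the weight argument of Friedman (1990). Call $C\subseteq[q]$ *collapsible* if some composition of gates is constant on it. Let $\mathcal C$ be the family of collapsible sets of maximal $\pi$-mass. Singletons are collapsible, so this mass is positive.

For $C\in\mathcal C$, each preimage $f^{-1}(C)$ is collapsible, and stationarity gives $\sum_f\nu_f\,\pi(f^{-1}(C))=\pi(C)$. Hence $f^{-1}(C)\in\mathcal C$ for every $f$. Therefore
$$\big(f(\pi+u)-\pi\big)(C)=u\big(f^{-1}(C)\big).$$
By induction, $u(C)=0$ for all $u\in U_t$ and $C\in\mathcal C$. If $U_t=H$, this forces $C=[q]$, so some word of length $k$ acts as a constant.

Whenever this word occurs among the top $t$ names, those names determine the answer. The probability that it does not occur is at most $(1-(\min_f\nu_f)^k)^{\lfloor t/k\rfloor}$. ∎
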